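\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rep}{\textnormal{\textsc{Rep}}}
\newcommand{\lk}{\mathrm{link}}
\newcommand{\Lap}{\mathrm{Lap}}

\begin{document}
\title{The Price of Securing Private Collaborative Classification against Poisoning Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many mistakes a shared online classifier must make if it has to keep each client's whole history private and also withstand malicious clients. The setting is binary classification through a trusted server, for a total or partial concept class of Littlestone dimension $d$. We give a reputation-based algorithm, not computationally efficient in general, that is $(\eps,\delta)$-jointly differentially private at the level of clients, for $\eps\le1$. Against $f$ adaptive attackers, and without an honest majority, its honest clients together make $\tilde O(f+d^{3/2}\sqrt f/\eps+d^2/\eps^2)$ mistakes in expectation. We then construct a partial class on which every private algorithm makes this many, up to a sub-polynomial factor, provided that $\delta$ is polynomially small, $d$ is not too small, and there are enough clients and rounds. In the worst case, therefore, the costs of privacy and poisoning neither add nor multiply. Under pure local privacy, with enough clients and attackers who may send arbitrary messages, they do multiply, to $\Omega(fd/\eps)$.
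\end{abstract}

\section{Introduction}

The pages that a person marks as sensitive say a great deal about that person. A classifier that learns from such labels has three duties. It must pick up new topics quickly, survive users who feed it false data, and hide what any one user has read.

Chu et al.~\cite{chu} built a Federated Learning (FL) system for this task. Its users correct the predictions of a browser extension, and a reputation score limits the influence of those who poison the model. Their work points to two conflicts. An honest user with a fresh label looks like an attacker, so defences slow learning down. In addition, the reports that keep the classifier current are the very data that users want to protect, which the authors call a ``Catch-22''. Their scheme addresses the first conflict and leaves privacy attacks to future work.

Poisoning and privacy have each been studied in online learning~\cite{christiano,kaplan}, but the remedies pull in opposite directions. Reputation gives weight to the long record of a single client. Privacy requires that this record have almost no visible effect.

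\noindent\textbf{Our Contributions:} We find the worst-case price of meeting all three duties, up to sub-polynomial factors. We count the mistakes made on honest clients, which is the number of corrections they must supply. We assume a trusted server, binary labels, and a total or partial concept class of Littlestone dimension $d$. We assume nothing about data distributions, the order of arrivals or the share of attackers.

The algorithm lets secret random groups of clients vote, each as if the querying client were one of its members. The lower bound rests on an attack that uses up the privacy of the honest clients, so that the server cannot use what they have taught it.

\noindent\textbf{Our findings:} For $\eps\le1$, and with $\tilde O$ hiding logarithms of $1/\delta$ and of the numbers of clients and rounds, we:
\begin{itemize}
\item Prove that client-level privacy is compatible with
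\[
\tilde O\bigl(f+d^{3/2}\sqrt f/\eps+d^2/\eps^2\bigr)
\]
expected honest mistakes against $f$ adaptive attackers (Theorem~\ref{th:upper}). Up to logarithms, the case $f=0$ is the bound that Kaplan et al.~\cite{kaplan} obtain when protecting one example. The algorithm may take exponential time.
\item Prove that all three terms are necessary for a partial class, up to a sub-polynomial factor (Theorem~\ref{th:lower}). This needs polynomially small $\delta$, enough clients and rounds, and $d$ at least about the square root of a logarithm.
\item Deduce that the two costs do not add. On that class, with $\eps=1$ and $f=d^2$, privacy alone and poisoning alone each cost $\tilde O(d^2)$ mistakes. Together they cost $d^{5/2-o(1)}$.
\item Show that pure local privacy cannot replace the trusted server. With enough clients, attackers who send arbitrary messages force $\Omega(fd/\eps)$ mistakes (Theorem~\ref{th:local}).
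\end{itemize}

Section~\ref{sec:background} gives the background. Section~\ref{sec:method} presents the model, the algorithm and the main theorems. Section~\ref{sec:limits} describes the attack and the comparison with local privacy, and Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

\section{Background}\label{sec:background}

\subsection{A Reputation-Based Classifier for Sensitive Content}
The server of~\cite{chu} inspects every update, flags outlying parameters, and turns each client's record of flags into an aggregation weight. Its analysis concerns convergence for a fixed strongly convex loss with a minority of attackers. It does not bound the cost of learning a new topic, or what the classifier reveals to its other users.

\subsection{Challenges in Combining Privacy and Reputation}
\noindent\textbf{From examples to clients:} A browsing history consists of many related pages, so it must be protected as a whole. A private ensemble can do so by confining each client to one member. All the other members then lack that client's record, which they need to decide whose labels the client should trust.

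\noindent\textbf{From false labels to hostile queries:} An ensemble spends privacy whenever its members disagree, and attackers can provoke disagreement. Expelling a client at the first disagreement is expensive, because honest clients with fresh topics cause disagreement too.

\subsection{Related Work}
\noindent\textbf{Private online prediction:} The closest work is that of Kaplan et al.~\cite{kaplan}, who turn a learner with $d$ mistakes into a private predictor with $\tilde O(d^2/\eps^2)$ mistakes. Sanyal~\cite{sanyal} obtains a bound independent of the horizon. For total classes one can even publish private hypotheses~\cite{golowich,lyu,li}. These works protect single examples and do not separate honest from malicious clients. Stemmer~\cite{stemmer} considers hostile queries to a private predictor in a stochastic setting.\noindent\textbf{Resilience to poisoning attacks:} Christiano~\cite{christiano} bounds the regret of every set of honest users who share a finite set of experts. Qiao~\cite{qiao} treats the PAC version and shows that predictions must be personalised. Neither offers privacy. Allouah et al.~\cite{allouah} find a coupled cost of privacy and robustness in distributed optimisation with a curious server. Our coupling arises even when the server is trusted. Theorem~\ref{th:local} adapts the manipulation attack of Cheu et al.~\cite{cheu}.

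\noindent\textbf{Techniques that we borrow:} Our reputation model combines specialists~\cite{freund}, used as in~\cite{christiano}, with the branching method for noisy mistake bounds~\cite{auer}. An ensemble with a private counter appears in~\cite{kaplan}, and paying only for undecided answers is the target-charging idea of~\cite{cohen}. That privacy protects against adaptivity is due to~\cite{validity}. The lower bound uses fingerprinting~\cite{bun,steinke}, with pads as in~\cite{steinke} and the bias distribution of~\cite{peter}. To our knowledge, the voting rule of Section~\ref{sec:scheme} and the hierarchy of probes of Section~\ref{sec:attack} are new.

\section{A Private and Robust Method for Collaborative Classification}\label{sec:method}

\subsection{Framework}
Table~\ref{tab:notation} lists the main symbols. In round $t\le T$, a client $i_t$ submits a page $x_t\in\mathcal X$. The server returns $\hat y_t\in\{\pm1\}$ to that client alone, who then reports $y_t\in\{\pm1\}$. An adversary who sees all predictions chooses the clients, pages and labels.

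A \emph{partial concept} is a function from a subset of $\mathcal X$ to $\{\pm1\}$~\cite{alon}. It is \emph{total} if the subset is $\mathcal X$. Partial concepts express promises about honest inputs, such as a margin.

\begin{table}[t]
\caption{Notation}\label{tab:notation}
\centering
\begin{tabular}{|l|l|}\hline
Symbol & Meaning\\\hline
$n$, $T$ & number of clients, bound on the number of rounds\\\hline
$d$ & bound on the Littlestone dimension\\\hline
$f$ & bound on the number of malicious clients\\\hline
$q$ & bound on the number of faulty honest labels\\\hline
$M$ & number of mistakes in rounds of honest clients\\\hline
$\eps$, $\delta$ & privacy parameters, with $0<\eps\le1$ and $0<\delta<1$\\\hline
\end{tabular}
\end{table}

Privacy is joint differential privacy in the interactive form of~\cite{kaplan}, applied to whole clients. Fix a client $i$. An observer chooses the schedule and the examples of all other clients, and sees the predictions that they receive. In each round of $i$ it proposes two examples and sees nothing. World 0 always uses the first example and world 1 the second. The server is \emph{$(\eps,\delta)$-private} if, for every $i$, every observer and every set $E$ of views,
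\[
\Pr\nolimits_0[E]\le e^{\eps}\Pr\nolimits_1[E]+\delta .
\]
This must hold whether or not the inputs fit a concept.

\subsection{A Reputation Scheme that Preserves Privacy}\label{sec:scheme}
The scheme consists of a \emph{reputation model}, a \emph{voting rule} and an \emph{aggregation algorithm}. It starts from a deterministic online learner $\mathcal A$. We write $\mathcal A(\sigma,x)$ for its prediction on $x$ after the list of examples $\sigma$, chosen arbitrarily if $\sigma$ fits no concept.

\subsubsection{Reputation Model}
The learner \Rep{} keeps weighted \emph{opinions} $(\sigma,U)$, where $\sigma$ lists accepted examples and $U$ is a set of distrusted clients. It starts with the empty opinion at weight 1. On a query $(i,x)$, each opinion with $i\notin U$ votes $\mathcal A(\sigma,x)$. The prediction is the weighted majority, with ties going to $+1$.

Weights change only after a mistake. Each correct voter then has its weight multiplied by $3/2$. Each wrong voter is replaced by three copies, each with one sixth of its weight. The first appends the example to $\sigma$, the second ignores it, and the third adds $i$ to $U$.

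\subsubsection{Voting Rule}
Clients are assigned secretly to $m$ groups. To vote on a query of client $i$, a group replays \Rep{} on the rounds of its own members \emph{together with those of $i$}. Every vote therefore uses the record of the querying client, while any other client affects only one vote.

If the votes sum to $v$, the server draws $a\in\{-1,0,1\}$ from
\begin{equation}\label{eq:answer}
P_v(0)\propto1,\qquad P_v(\pm1)\propto e^{\alpha(\pm v-m/2)} .
\end{equation}
The value 0 means undecided.

\subsubsection{Aggregation Algorithm}
Algorithm~\ref{alg:main} calls a round \emph{shared} if it is answered by a vote. A shared round with $a\ne y$ is a \emph{strike}. A client with $d$ strikes is retired and learns alone from then on. Each phase has a budget of about $Q$ strikes, tracked by a noisy counter. We put
\[
L=\lceil3\ln(3nT/\delta)\rceil,\quad \eps_0=\frac{\eps}{2L},\quad W=\frac{L^{5/2}}{\eps}.
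\]

\begin{algorithm}[t]
\caption{Private Aggregation}\label{alg:main}
\KwIn{$\hat f=f$ if $f$ is known, otherwise $\hat f=0$}
$Q\leftarrow\max\{24dL^2/\eps,\ \hat fd\}$\;
\ForEach{phase}{
 $\alpha\leftarrow\eps_0/(36\sqrt{LQ})$, $m\leftarrow\lceil4L/\alpha\rceil$\;
 put each client in an independent uniform group in $\{1,\dots,m\}$\;
 $c\leftarrow0$, $\rho\leftarrow\Lap(2d/\eps_0)$\;
 \ForEach{round, with query $(i,x)$}{
  \eIf{$i$ is retired}{
   use a personal copy of \Rep, started at retirement\;}{
   for each group $j$, replay \Rep{} on this phase's shared rounds of group $j$ and of $i$, and take its vote on $(i,x)$\;
   draw $a\sim P_v$, where $v$ is the sum of the votes\;
   return $a$, or $+1$ if $a=0$, and receive $y$\;
   if $a\ne y$, increase $c$ and give $i$ a strike\;
   retire $i$ if it has $d$ strikes over all phases\;}
  \If{$Q<T$ and $c+\Lap(4d/\eps_0)\ge Q+\rho$}{
   $Q\leftarrow4Q$ and start the next phase\;}
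 }}
\end{algorithm}

\subsection{Theoretical Guarantees}
Accuracy needs two assumptions. Privacy needs neither.

\begin{assumption}[Learnability]\label{as:class}
The class $\mathcal H$ has Littlestone dimension at most $d$, where $d\ge1$. Equivalently~\cite{littlestone,alon}, some deterministic learner $\mathcal A$ errs at most $d$ times on every sequence labelled by a concept in $\mathcal H$.
\end{assumption}

\begin{assumption}[Bounded Faults]\label{as:faults}
At most $f$ clients, chosen before the first round, are malicious. In every run, some $h\in\mathcal H$ satisfies $h(x_t)=y_t$ in all but $q$ of the rounds of the other, honest, clients.
\end{assumption}

\begin{theorem}\label{th:upper}
Algorithm~\ref{alg:main} is $(\eps,\delta)$-private. Under Assumptions~\ref{as:class} and~\ref{as:faults}, with $\hat f=f$,
\[
\E M=O\bigl(f+q+Wd^{3/2}\sqrt f+W^2d^2\bigr).
\]
With $\hat f=0$, the same holds with $(f+q)\log(2d)$ in place of $f+q$.
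\end{theorem}

For the converse, let
\[
N_*=\max\{d/\eps^2,\sqrt{fd}/\eps\},\quad G=2+\bigl\lceil\sqrt{\log_2N_*}\bigr\rceil .
\]

\begin{theorem}\label{th:lower}
Suppose that $d\ge G$, $\delta\le N_*^{-2}$, $n\ge\max\{f,N_*\}$ and $T\ge nd$. There is a partial class of Littlestone dimension at most $d$ on which every $(\eps,\delta)$-private server has
\[
\E M\ge\max\bigl\{f/4,\ dN_*\,2^{-O(\sqrt{\log N_*})}\bigr\}
\]
against some adversary. This adversary satisfies Assumption~\ref{as:faults} with $q=0$ and never looks at the predictions.
\end{theorem}

Combining the two theorems gives the following.

\begin{corollary}\label{co:law}
Assume the conditions of Theorem~\ref{th:lower}, with $f$ known, $q=0$, and $T$ and $1/\delta$ polynomial in $N_*$. The optimal value of $\E M$, in the worst case over partial classes of dimension at most $d$, is
\[
\Theta(f)+d\,N_*^{1\pm o(1)}\qquad(N_*\to\infty).
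\]
\end{corollary}

\begin{table}[t]
\caption{Regimes of Corollary~\ref{co:law}, up to sub-polynomial factors}\label{tab:regimes}
\centering
\begin{tabular}{lll}\toprule
Attackers & Honest mistakes & Cause\\\midrule
$f\le d/\eps^2$ & $d^2/\eps^2$ & privacy\\
$d/\eps^2\le f\le d^3/\eps^2$ & $d^{3/2}\sqrt f/\eps$ & both together\\
$f\ge d^3/\eps^2$ & $f$ & poisoning\\\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Table~\ref{tab:regimes} shows the three regimes. For an instance of the middle one, take $\eps=1$, $f=n=d^2$ and $T=1/\delta=d^3$. Without attackers, Theorem~\ref{th:upper} gives $\tilde O(d^2)$. Without privacy, Lemma~\ref{le:rep} gives $O(d^2)$. With both, the answer is $d^{5/2\pm o(1)}$.
\end{remark}

\begin{remark}
For known $f$, Theorem~\ref{th:upper} implies $\E M=O(f+q+W^2d^3)$. Beyond a charge that does not depend on $f$, an attacker thus costs a constant number of mistakes, however long it keeps attacking.
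\end{remark}

\section{Performance Limits}\label{sec:limits}

\subsection{Attack Setup}\label{sec:attack}
Suppose that the server predicts a page from a set of related private pages. A \emph{probe}, which is related to a random part of that set, makes it leak. To avoid the leak the server must recognise probes. It can do so only by comparing them with earlier probes, which are also private and can be probed in turn. Privacy forces each level of this hierarchy to be much rarer than the one below it, and the last level to be mostly empty. As a result, the server has to ignore most of what it has been taught.

\subsubsection{Concept Class}
Identify $\mathbb Z_3$ with $\{0,1,-1\}$. A page is a triple $x=(t,\kappa,c)$ consisting of a time stamp $t\le T$, a key $\kappa\in\mathbb Z_3^T$ and a cipher $c\in\mathbb Z_3^T$. If $x'=(t',\kappa',c')$ and $t<t'$, put
\[
\lk(x,x')=\lk(x',x)=c'_t-\kappa_{t'} .
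\]
For equal time stamps, the link is 1 if $x=x'$ and 0 otherwise. Two pages are \emph{linked} if their link is non-zero. A partial concept $h$ belongs to $\mathcal H$ if, on its domain,
\begin{enumerate}
\item[(i)] $\lk(x,x')\in\{0,h(x)h(x')\}$ for all $x,x'$, and
\item[(ii)] among any $d+1$ distinct pages, two are linked.
\end{enumerate}
Consider the learner that infers the label from a linked earlier example whenever there is one. By (i), it errs only on pairwise unlinked pages. By (ii), Assumption~\ref{as:class} holds.

\subsubsection{Threat Model}
The adversary draws a \emph{script} of independent uniform labels $y_t$ and bits $b_{u,t}$ for $u<t$. Independently, it draws uniform keys $\kappa^t$. Round $t$ presents $x_t=(t,\kappa^t,c^t)$, where
\[
c^t_u=\kappa^u_t+b_{u,t}y_uy_t\quad(u<t),\qquad c^t_u=0\quad(u\ge t).
\]
Thus (i) holds, and rounds $u$ and $t$ are linked exactly when $b_{u,t}=1$. Set
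\[
D=\lfloor d/G\rfloor,\quad \Lambda=2G^2,\quad \eta=\frac{4^{-G}}{2\Lambda},\quad
\Gamma=\frac{128G^22^G}{\eta^2}.
\]
Here $G\ge3$, $D\ge d/(2G)$ and $\Gamma=2^{O(G)}$. Assume for now that $N_*\ge\Gamma$.

The attack uses $k$ clients, each honest independently with probability $\pi$. If $f\le d/\eps^2$, take $k=\lfloor N_*/\Gamma\rfloor$ and $\pi=1$. Otherwise take $k=f$ and $\pi=N_*/(f\sqrt\Gamma)\le1$. In both cases at most $f$ clients are malicious, and $N=\pi k$ satisfies
\begin{equation}\label{eq:N}
\max\Bigl\{1,\frac{N_*}{2\Gamma}\Bigr\}\le N\le\frac{N_*}{\sqrt\Gamma},\qquad
\pi N\le\frac{d}{\eps^2\Gamma}.
\end{equation}
Let $\tau_1=4GN$ and $\tau_g=N^{(G-g)/(G-2)}$ for $2\le g\le G$. Since $N\le2^{(G-2)^2}$, for $1\le g<G$ we have
\begin{equation}\label{eq:tau}
1\le\tau_{g+1}\le N,\qquad\tau_g\le2^{G+1}\tau_{g+1}.
\end{equation}

\subsubsection{Attack Strategy}
The clients arrive one after another. Each has $D$ rounds, one for each of $D$ \emph{topics}. Every topic has sets of rounds $J_1,\dots,J_G$, initially empty. It is \emph{open} while $|J_g|<\tau_g$ for all $g$. As $\tau_G=1$, an open topic has $J_G=\emptyset$.

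Fix the script before round $t$. For a set $B$ of earlier rounds, let $\phi(B)$ be the mean of $\hat y_ty_t$ if round $t$ is linked to exactly $B$. The mean is over the keys, $y_t$ and the server's coins, so $\phi(\emptyset)=0$. In the current topic, call level $g$ \emph{sensitive} if some $B\subseteq J_1\cup\dots\cup J_{g-1}$ has
\[
|\phi(B\cup J_g)-\phi(B)|>4^{-g}.
\]

\noindent\textbf{Plain round:} If the topic is closed or no level is sensitive, link round $t$ to $J_1$. The round has level 1.

\noindent\textbf{Probe of level $g$:} Otherwise let $g$ be the highest sensitive level, with witness $B$. Then $g<G$, because $J_G$ is empty. Draw $\theta$ uniformly from $[-\Lambda,\Lambda]$ and put $p_t=e^\theta/(1+e^\theta)$. Link round $t$ to $B\cup J_{g+1}$, and to each member of $J_g$ independently with probability $p_t$. The round itself has level $g+1$.

After a client's last round, toss its honesty coin. If it is honest, add each of its rounds to the set of that round's topic and level.

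The rounds in any one set are pairwise linked. The honest pages are therefore covered by $DG\le d$ such sets, which gives (ii). The script depends on the server's algorithm, but not on its coins, its outputs or the keys. It can be drawn in advance, so Assumption~\ref{as:faults} holds with $q=0$.

\subsection{Comparison against Local Privacy}
Without a trusted server, each client could keep its examples, predict for itself, and randomise its messages with private coins. Such a protocol is \emph{$\eps$-locally private} if, whatever a client receives, changing its examples changes the probability of any sequence of its messages by a factor of at most $e^\eps$.

\begin{theorem}\label{th:local}
Let $\mathcal H$ be the total class of all labellings of $d$ pages, and let $T\ge nd$. Against any $\eps$-locally private protocol, at most $f$ malicious clients who send arbitrary messages can force, with $q=0$,
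\[
\E M\ge\frac d{11}\min\Bigl\{n,\Bigl\lfloor\frac f{4\eps}\Bigr\rfloor\Bigr\}.
\]
\end{theorem}

This is a formal version of the Catch-22 of~\cite{chu}. The cost of an attacker rises from a constant to order $d/\eps$.

\section{Conclusion}\label{sec:conclusion}
With a trusted server, every online-learnable class can be learnt collaboratively under both client-level privacy and poisoning. Under the conditions of Corollary~\ref{co:law}, the worst-case price over partial classes is $f+d^{3/2}\sqrt f/\eps+d^2/\eps^2$, up to sub-polynomial factors.

Three questions remain open. Our hard class is partial, and total classes may admit smaller privacy terms. The gap of $2^{O(\sqrt{\log N_*})}$ may be removable. Finally, \Rep{} can hold exponentially many opinions. The private layer uses it only as a deterministic learner that satisfies Lemma~\ref{le:rep}, so an efficient substitute for a given class would make the whole scheme efficient.

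\appendix
\subsection{Proofs}
Theorem~\ref{th:upper} rests on the first three lemmas, and Theorem~\ref{th:lower} on the fourth.

\begin{lemma}\label{le:rep}
Under Assumptions~\ref{as:class} and~\ref{as:faults}, \Rep{} errs at most $6(d+f+q)$ times in honest rounds.
\end{lemma}

\begin{lemma}\label{le:loss}
Fix a phase, its groups and everything before it.

(a) Except with probability $(T+1)e^{-L}$, the phase has at most $2Q$ strikes, and at least $Q/2$ if the counter ends it.

(b) For any chosen set of clients, let each of their shared rounds have a number $v'_t$, determined before $a_t$ is drawn, with $|v_t-v'_t|\le4$. Except with probability $(T+2)e^{-L}$, the sum of $\ln(P_{v_t}(a_t)/P_{v'_t}(a_t))$ over these rounds is at most $\eps_0$. This holds however the other answers are produced.
\end{lemma}

\begin{lemma}\label{le:phase}
Under Assumptions~\ref{as:class} and~\ref{as:faults}, and given everything before a phase, honest clients receive at most $97(md+f+q)$ strikes in it in expectation.
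\end{lemma}

\begin{lemma}\label{le:probe}
Run the attack of Section~\ref{sec:attack} against a private server, under the conditions of Theorem~\ref{th:lower}. The expected number $R_g$ of probes of level $g$ satisfies $\pi R_g\le D\tau_{g+1}/(4G)$.
\end{lemma}

\subsubsection{Proof of Lemma~\ref{le:rep}}
At a mistake, the wrong voters weigh at least as much as the correct ones. The former lose half of their weight and the latter gain half of theirs. The total weight therefore never exceeds 1.

Follow one opinion through its splits. It distrusts a malicious client, ignores a faulty honest label, and accepts any other example. Its list is labelled by $h$, and $\mathcal A$ errs on every entry, so it accepts at most $d$ times. Hence it splits at most $d+f+q$ times, and at most $d+q$ times in honest rounds. It votes in every honest round. If \Rep{} makes $M$ honest mistakes, then
\[
6^{-(d+f+q)}(3/2)^{M-d-q}\le1 .
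\]
The claim follows from $\ln6<5\ln(3/2)$.\hfill$\square$

\subsubsection{Proof of Lemma~\ref{le:loss}}
(a) This is trivial if $Q\ge T$. Otherwise, each of at most $T+1$ Laplace variables exceeds $L$ times its scale in absolute value with probability $e^{-L}$. If none does, every comparison is off by at most $6dL/\eps_0\le Q/2$. The count then stays at most $3Q/2+1\le2Q$, and it is at least $Q/2$ at a stop.

(b) Put $\lambda=2L/\eps_0\ge1$ and $\beta=4\lambda\alpha=\frac29\sqrt{L/Q}\le\frac1{10}$. The laws~\eqref{eq:answer} form an exponential family in $z=\alpha v$, with log-partition function
\[
\Psi(z)=\ln(1+2e^{-\alpha m/2}\cosh z).
\]
This function is 1-Lipschitz, and the answer 0 has probability $e^{-\Psi(z)}$. The less likely sign is no more likely than 0. Measuring deviations from the more likely sign, we get
\[
\Psi''(z)=\operatorname{Var}(a)\le5e^{-\Psi(z)}.
\]

Consider one round. Let $\Delta=\alpha(v-v')$, $p=P_v(0)$ and $\ell(a)=\ln(P_v(a)/P_{v'}(a))$. Since $\lambda|\Delta|\le\beta$, Taylor's formula gives
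\begin{align*}
\ln\E e^{\lambda\ell}
&=\Psi(z+\lambda\Delta)+\lambda\Psi(z-\Delta)-(1+\lambda)\Psi(z)\\
&\le\beta^2\cdot5e^{\beta}p\le6\beta^2p .
\end{align*}
So $\E e^{\lambda\ell}\le1+7\beta^2p$. We also have $e^{\lambda\ell(0)}\ge e^{-\beta}$, whence
\begin{align*}
&\E\exp\bigl(\lambda\ell-10\beta^2\mathbf 1[a=0]\bigr)\\
&\qquad\le1+7\beta^2p-(1-e^{-10\beta^2})e^{-\beta}p\le1 .
\end{align*}
The product of these factors over the chosen rounds is a supermartingale. It ends above $e^L$ with probability at most $e^{-L}$. Every answer 0 is a strike. Outside this event and that of (a), therefore,
\[
\sum\ell\le\frac{L+20\beta^2Q}{\lambda}\le\frac{2L}{\lambda}=\eps_0 .
\]
\hfill$\square$

\subsubsection{Proof of Lemma~\ref{le:phase}}
Fix the adversary's coins, and let $g(i)$ be the group of client $i$. For honest $i$, let $X_{ij}$ count the shared rounds of $i$ in this phase in which the vote of group $j$ differs from the label.

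On its own members, a group votes exactly as one run of \Rep{} does. Applying Lemma~\ref{le:rep} to each group gives
\begin{equation}\label{eq:own}
\sum_{i\text{ honest}}X_{i,g(i)}\le6(md+f+q).
\end{equation}

We now compare a client's own group with the other groups. Fix $i$ and the groups of all other clients. The \emph{transcript} consists of the answers $a_t$ and the stop decisions of the phase. It determines all inputs, strikes and retirements. It also determines each $X_{ij}$ in a way that does not depend on $g(i)$, because every vote on a query of $i$ includes the rounds of $i$.

Along a fixed transcript, moving $i$ from group $j'$ to group $j$ changes at most two votes per round and leaves the counts unchanged. By Lemma~\ref{le:loss}(b), the likelihood ratio is at most $e^{\eps_0}\le2$, except with probability $(T+2)e^{-L}$. Since $0\le X_{ij}\le T$,
\begin{align*}
\E[X_{ij}\mid g(i)=j']\le{}&2\,\E[X_{ij}\mid g(i)=j]\\
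&+T(T+2)e^{-L}.
\end{align*}
Averaging over $j$ and $j'$ yields
\begin{equation}\label{eq:avg}
\E\frac1m\sum_jX_{ij}\le2\,\E X_{i,g(i)}+T(T+2)e^{-L}.
\end{equation}

If at least $7m/8$ votes agree, the answer differs from them with probability at most $2e^{-\alpha m/4}\le2e^{-L}$. Apart from such events, a strike requires more than $m/8$ wrong votes. By~\eqref{eq:own} and~\eqref{eq:avg}, the expected number of honest strikes is at most
\[
96(md+f+q)+\bigl(8nT(T+2)+2T\bigr)e^{-L}.
\]
The last term is at most 1, because $e^{-L}\le(3nT)^{-3}$.\hfill$\square$

\subsubsection{Proof of Theorem~\ref{th:upper}}
\emph{Privacy.} A phase with $Q\ge T$ never ends, so there are at most $L$ phases. Fix the protected client $i$, the observer's coins, all groups, and the random numbers used to draw the answers of $i$. Reveal to the observer all other answers $a_t$ and all stop decisions. In each world, this transcript determines all inputs, votes and counts. Its probability is the product of the probabilities of the revealed answers and, for each phase, of the stop decisions given the counts.

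Along one transcript, the counts in the two worlds differ by at most $d$, since $i$ has at most $d$ strikes. The counter is the AboveThreshold mechanism~\cite[Theorem~3.23]{dworkroth}. With our noise scales, that theorem says that changing each query value by at most $d$ changes the probability of any sequence of decisions by a factor of at most $e^{\eps_0}$.

In the rounds of other clients, only the vote of group $g(i)$ can differ between the worlds. Lemma~\ref{le:loss}(b) bounds the resulting loss by $\eps_0$ per phase. The total log-likelihood ratio is thus at most $2L\eps_0=\eps$, except with probability $L(T+2)e^{-L}\le\delta$ in world 0. Averaging over the fixed randomness proves privacy.

\emph{Accuracy.} Let $C$ be the number of honest strikes, and put $F=f+q$. Every mistake in a shared round is a strike. At most $C/d$ honest clients retire. Lemma~\ref{le:rep}, applied to their personal learners, gives $M\le7C+6q$.

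Let $Q_r$ be the budget of phase $r$. In that phase $m\le289W\sqrt{Q_r}$. By Lemma~\ref{le:phase}, its conditional expected number of honest strikes is at most
\[
\mu_r=97\bigl(289Wd\sqrt{Q_r}+F\bigr).
\]
Let $Q_*=K(fd+F+W^2d^2)$, where $K$ is a large absolute constant. Then $Q_1\le Q_*$. Whenever $Q_r\ge Q_*$, we have $fd\le Q_r/4$ and $\mu_r\le Q_r/32$.

Attackers receive at most $fd$ strikes in total. By Lemma~\ref{le:loss}(a) and Markov's inequality, a phase with $Q_r\ge Q_*$ has a successor with conditional probability at most $1/8+(T+1)e^{-L}\le1/4$. As $\mu_{r+1}\le2\mu_r$, these phases contribute $O(Wd\sqrt{Q_*}+F)$ to $\E C$.

The phases with $Q_r<Q_*$ are of three kinds.
\begin{itemize}
\item Those with $Wd\sqrt{Q_r}\ge F$ contribute $O(Wd\sqrt{Q_*})$, by a geometric sum.
\item Those with $Q_r\le F$ contribute at most $2Q_r+1$ each, by Lemma~\ref{le:loss}(a), and so $O(F)$ in total.
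\item Any other phase has $Q_r>F>W^2d^2$, and hence $Q_*\le K(fd+2F)$. This is at most $3KQ_r$ if $\hat f=f$, and at most $3KdQ_r$ if $\hat f=0$. There are respectively $O(1)$ and $O(\log2d)$ such phases, each contributing $O(F)$.
\end{itemize}
It remains to note that $Wd\sqrt{Q_*}=O(Wd^{3/2}\sqrt f+F+W^2d^2)$.\hfill$\square$

\subsubsection{Proof of Lemma~\ref{le:probe}}
\emph{Each probe leaks.} Consider a probe of level $g$ in round $t$, with witness $B$. Level $g+1$ is not sensitive. Adding $J_{g+1}$ therefore changes each of $\phi(B)$ and $\phi(B\cup J_g)$ by at most $4^{-g-1}$. For a sign $s_t$ determined by the adversary's past,
\[
s_t\bigl(\phi(B\cup J_{g+1}\cup J_g)-\phi(B\cup J_{g+1})\bigr)\ge\tfrac12\,4^{-g}\ge2\cdot4^{-G}.
\]
Let $\Phi(\theta)$ be the mean of $\phi$ over the random links, given $\theta$. At $\theta=\pm\Lambda$ it is within $2\tau_1e^{-\Lambda}\le4^{-G}/2$ of the two values above. Hence $s_t(\Phi(\Lambda)-\Phi(-\Lambda))\ge4^{-G}$. Differentiating the product law of the links gives
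\[
\Phi'(\theta)=\E\Bigl[\hat y_ty_t\sum_{u\in J_g}(b_{u,t}-p_t)\Bigm|\theta\Bigr].
\]
Averaging over $\theta$, and still conditioning on the adversary's past,
\begin{equation}\label{eq:leak}
\E\Bigl[s_t\hat y_ty_t\sum_{u\in J_g}(b_{u,t}-p_t)\Bigr]\ge\eta .
\end{equation}

Let $Z_i$ be the sum of $s_t\hat y_ty_t(b_{u,t}-p_t)$ over all probes $t$ of level $g$ and all rounds $u$ of client $i$ in the probed set $J_g$. Each probe contributes at most one term to $Z_i$. Let $V_i$ be the number of terms. By~\eqref{eq:leak}, and since probed topics are open,
\begin{equation}\label{eq:sums}
\sum_i\E Z_i\ge\eta R_g,\qquad\sum_i\E V_i\le\tau_gR_g .
\end{equation}

\emph{Privacy limits the leak.} Form a second input by replacing the keys in the pages of $i$ by zero, keeping the script and all ciphers. Let $Z'_i$ be the same sum, computed from the server's predictions on this input.

For a round $u$ of $i$, the pad $\kappa^u_t$ now occurs only in $c^t_u$. The second input can therefore be generated by drawing these cipher entries uniformly, without reading $b_{u,t}$. Given all earlier rounds, $\theta$, $y_t$ and the prediction in round $t$, the bit $b_{u,t}$ is still Bernoulli$(p_t)$. So $Z'_i$ is a sum of martingale differences bounded by 1. It vanishes unless $i$ is honest. By Cauchy--Schwarz,
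\[
\E Z'_i=0,\qquad\E|Z'_i|\le\sqrt{\pi\,\E V_i}.
\]

Once the adversary's randomness is fixed, the two inputs are fixed sequences that differ only in the examples of $i$. The sum depends only on predictions made to later clients, and is at most $kD$ in absolute value. Apply privacy to its positive and negative parts, and average. As $\pi k=N$,
\begin{align*}
\E Z_i&\le\tfrac12(e^{\eps}-e^{-\eps})\,\E|Z'_i|+2\delta\pi kD\\
&\le2\eps\sqrt{\pi\,\E V_i}+2\delta ND .
\end{align*}

\emph{Combining the bounds.} Sum over the $k$ clients, and use Cauchy--Schwarz and~\eqref{eq:sums}:
\[
\eta R_g\le2\eps\sqrt{N\tau_gR_g}+2\delta NDk .
\]
The first term on the right is at most $\eta R_g/2+2\eps^2N\tau_g/\eta$. Thus
\[
\pi R_g\le\frac{4\pi N\eps^2\tau_g}{\eta^2}+\frac{4\delta N^2D}{\eta}.
\]
By~\eqref{eq:N} and~\eqref{eq:tau}, the first term is at most $d\tau_{g+1}/(16G^2)\le D\tau_{g+1}/(8G)$. Since $\delta N^2\le1/\Gamma$, the second is at most $D/(8G)\le D\tau_{g+1}/(8G)$.\hfill$\square$

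\subsubsection{Proof of Theorem~\ref{th:lower}}
Suppose first that $N_*\ge\Gamma$, and run the attack. A client's honesty coin is independent of everything up to its last round. The sets $J_{g+1}$ of all topics therefore have expected total size $\pi R_g$. By Lemma~\ref{le:probe}, at most $D/(4G)$ of them reach size $\tau_{g+1}$, in expectation. The same holds for the sets $J_1$, whose expected total size is at most $ND=D\tau_1/(4G)$.

In expectation, then, at most $D/4$ topics ever close, and at most $kD/4$ rounds fall in closed topics. By Lemma~\ref{le:probe} and~\eqref{eq:tau}, the expected number of probes is at most $DN/(4\pi)=kD/4$. This leaves at least $kD/2$ plain rounds in open topics.

In such a round level 1 is not sensitive, so $|\phi(J_1)|\le1/4$. The server errs with probability at least $3/8$. Independently, the client is honest with probability $\pi$. Hence
\[
\E M\ge\frac{3ND}{16}\ge\frac{3dN_*}{64G\Gamma}=dN_*2^{-O(G)} .
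\]

If $N_*<\Gamma$, let one honest client present $d$ unlinked pages with uniform labels. Then $\E M=d/2\ge dN_*/(2\Gamma)$.

For the bound $f/4$, let $f$ clients present the same page with independent uniform labels. Choose the true label uniformly and independently, and declare malicious the clients who disagree with it. Each round is a mistake with probability $1/2$ and, independently, honest with probability $1/2$.\hfill$\square$

\subsubsection{Proof of Theorem~\ref{th:local}}
Let $k=\min\{n,\lfloor f/(4\eps)\rfloor\}$, and assume $k\ge1$. Draw $h$ uniformly. Let each of $k$ clients meet all $d$ pages, labelled by $h$.

Fix a client. For each prefix of its conversation, let $p_h$ be the probability that it sends the messages in that prefix, given the ones it receives. Let $p_+$ be the same quantity when all its labels are $+1$. Local privacy gives $p_+\ge e^{-\eps}p_h$. Therefore
\[
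r_h=\frac{p_+-e^{-\eps}p_h}{1-e^{-\eps}}
\]
is non-negative. It equals 1 on the empty prefix, and it sums consistently over the client's next message, so it defines a strategy.

Corrupt each of the $k$ clients independently with probability $1-e^{-\eps}\le\eps$, and let a corrupted client follow its $r_h$. Averaged over its corruption coin, each client behaves as $p_+$, whatever $h$ is. Given that client $i$ is honest, its view thus depends on $h$ only through the labels it has already seen. It errs on each page with probability $1/2$.

The actual adversary corrupts nobody if more than $f$ clients are selected. Given that $i$ is not selected, this has probability at most $k\eps/f\le1/4$. So for each of the $kd$ pairs of a client and a page, the client is honest and errs with probability at least $e^{-\eps}/4\ge1/11$.\hfill$\square$

\end{document}
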